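# Daily Prediction Inference from Monthly Totals with LLM Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large language models (LLMs) can turn online text into a daily inflation index, but the official figure against which the index can be checked appears only once a month. This paper determines how precisely one can predict, with guaranteed coverage, a daily value that is never observed. We take the joint autoregressive model of Fan, Lv, Sun and Wang (2025) at the daily frequency, drop normality, and observe the target only through $T$ totals of $K$ days each. We construct a prediction set whose coverage holds in finite samples for every error law and every surrogate path. We then find the shortest possible length, constant included, when $K\to\infty$ and $T=K^{\gamma+o(1)}$. For $\gamma<1$, no valid set has bounded length. For $\gamma>1$ not an even integer and an informative surrogate, the optimal length solves a moment problem of order $m=2\lceil\gamma/2\rceil$, and our set attains it in every such regime. Without the surrogate, the length can diverge however large $T$ is. The length of the Gaussian interval is never reached, even when the errors are Gaussian. For Gaussian white noise the excess has exact order $1/m$.

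*Running title:* Daily inference from monthly totals

## 1 Introduction

The consumer price index (CPI) is published monthly, while prices move every day. Fan, Lv, Sun and Wang (2025) used LLMs to convert about 120 million social media posts into a daily inflation index. Their LLM-CPI method links this index to the official CPI through a joint autoregressive model with Gaussian errors. It gives asymptotically valid prediction intervals for the monthly CPI, which the index shortens by a constant factor. They also put the index forward as a tool for monitoring inflation at high frequency. Their theory does not cover this use.

The obstacle is that daily inflation is never observed, and a monthly total hides two things. The daily dynamics show only through what spills over the ends of months. The shape of the daily error law is washed out by the central limit theorem, so monthly residuals can look normal when daily errors are far from normal.

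Can a daily surrogate and monthly totals support a prediction interval for a single day with guaranteed coverage, and how short can it be? We answer both questions. With $K$ days per month, $T$ months, unknown daily dynamics and an informative surrogate, the answer is as follows. Here $\ll$ means smaller by a power of $K$, and $\ell_m$ is the value of the moment problem (7) below.

| Number of months | Shortest valid length | Gaussian white noise, 95% level |
|---|---|---|
| $T\ll K$ | unbounded | unbounded |
| $K\ll T\ll K^2$ | $\ell_2$ | $5.96\sigma$ |
| $K^2\ll T\ll K^4$ | $\ell_4$ | at most $4.46\sigma$ |
| $K^{m-2}\ll T\ll K^m$, $m\ge4$ even | $\ell_m$ | $3.92\sigma$ plus a term of exact order $\sigma/m$ |

### 1.1 Related works

Temporal disaggregation with related series goes back to Chow and Lin (1971). The loss of dynamics under long aggregation was described by Tiao (1972). Palm and Nijman (1984) and Anderson et al. (2016) showed that series observed at high frequency can restore identification of the coefficients; see Mlikota (2026) for recent identification results. These works do not address distribution-free coverage of the latent values.

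Prediction-powered inference (Angelopoulos et al., 2023; Rizvi et al., 2026) and conformal methods for time series (Jiang et al., 2026; Zhai, Cheng and Wu, 2026) rely on some direct observations of the target. With weak labels, Cauchois et al. (2022) relax the notion of coverage. Oliveira and Saporito (2026) calibrate classification sets from label proportions, where the class counts of each bag are known.

Linton and Whang (2002) and Meister (2007) estimate a density from sums of a fixed number of variables. The closest precursor of our lower bound is Duval (2014), following Duval and Hoffmann (2011). She showed that compound Poisson processes with matching moments cannot be distinguished under coarse sampling. We use the same mechanism, extend it to dependent totals, and show that it accounts for the whole loss in prediction.

We borrow several other ideas. The construction inverts exact tests and guards against all accepted parameters, as in Anderson and Rubin (1949), Dufour (1990) and Berger and Boos (1994). Its instruments come from the unrestricted mixed-frequency regression of Foroni, Marcellino and Schumacher (2015). Coverage over a moment class was used by Armstrong, Kolesár and Plagborg-Møller (2022), where the analyst chooses the moments. Here their number is forced by the data. The randomized Chebyshev interval is from Ramdas and Manole (2023).

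### 1.2 Our innovations

We introduce an honest daily prediction (HDP) set. Its finite-sample coverage needs no moments of the errors and no model for the surrogate, and it allows unit roots (Theorem 1). The main result, Theorem 2, identifies the optimal length among all valid procedures and shows that HDP attains it. To our knowledge, no such characterization was available even for independent daily values.

Theorem 3 shows that, at the daily level, the surrogate can make the difference between bounded and unbounded length. Theorem 4 gives the cost of being unable to verify normality.

Section 2 sets out the model. Section 3 contains the method and the theorems, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2 A joint daily model for latent inflation and text-based surrogates

### 2.1 The model

Month $t$ consists of days $(t-1)K+1,\dots,tK$. Let $y_d$ be the latent change in the log price level on day $d$. Let $s_d\in\mathbb R^p$ collect the daily LLM index and any daily text embeddings. We assume that
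$$a(L)y_d=b(L)^\top s_d+e_d,\qquad d\ge1,\tag{1}$$
where $L$ is the daily lag operator and all series vanish for $d\le0$. The polynomial $a$ has degree at most $q$, satisfies $a(0)=1$, and has no zero in $|z|<1$. The $\mathbb R^p$-valued polynomial $b$ has degree at most $r$. The errors are i.i.d. with an arbitrary law $Q$, which absorbs any intercept. The path $(s_d)$ is fixed; a random path independent of the errors is handled by conditioning.

Model (1) is the daily version of the joint LLM-powered ARX model of Fan et al. (2025). Their filtered surrogate term is a special case of $b(L)^\top s_d$.

We observe the totals
$$Y_t=\sum_{d=(t-1)K+1}^{tK}y_d,\qquad t=1,\dots,T,$$
together with $s_1,\dots,s_D$. The goal is to predict $y_D$ on a day $KT<D\le K(T+h)$. The integers $p,q,r,h$ and the level $\alpha\in(0,1)$ are fixed.

Write $\theta=(a,b)$, $\vartheta=(\theta,Q)$ and $1/a(z)=\sum_{j\ge0}\psi_j(a)z^j$. Let $\bar y(\theta)$ be the value of $y_D$ when all errors are zero.

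### 2.2 Honest prediction sets

A possibly randomized prediction set $\mathcal C$ is described by its inclusion function $\phi(y)=\mathbb P(y\in\mathcal C\mid\text{data})$. Any $\phi$ with values in $[0,1]$ is realized by $\mathcal C=\{y:\phi(y)>V\}$, with $V$ independent and uniform on $(0,1)$. The *length* is $|\mathcal C|=\int\phi$, which is the Lebesgue measure averaged over the randomization. We call $\mathcal C$ *honest* if
$$\mathbb P_\vartheta(y_D\in\mathcal C)\ge1-\alpha\quad\text{for every }\vartheta .$$
Ordinary intervals are a special case, so the lower bounds below apply to them.

## 3 Daily prediction inference

### 3.1 Construction of the HDP set

Put
$$\delta=\frac{\alpha}{4\log(eK)},\qquad J=\lceil\log^2K\rceil,\qquad \bar K=(q+2)K,\qquad n=\Big\lfloor\frac{T-1}{q+2}\Big\rfloor,$$
and $I=\{(q+2)i:1\le i\le n\}$. We assume $K\ge2$ and $n\ge2$.

**Monthly residuals.** For a candidate $\theta$, factor $a(z)=\prod_{i=1}^q(1-\lambda_iz)$ and define
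$$A(z)=\prod_{i=1}^q(1-\lambda_i^Kz)=\sum_{i=0}^qA_iz^i,\qquad\Gamma(z)=\sum_{j=0}^{K-1}z^j,\qquad c(z)=\frac{\Gamma(z)A(z^K)}{a(z)} .$$
This is the usual aggregation filter. The function $c(z)=\sum_jc_jz^j$ is a real polynomial of degree at most $(q+1)(K-1)$. Set
$$X_t(\theta)=c(L)b(L)^\top s_{tK},\qquad U_t(\theta)=\sum_{i=0}^qA_iY_{t-i}-X_t(\theta).$$
Applying $c(L)$ to (1) shows that, under $\mathbb P_\vartheta$,
$$U_t(\theta)=\sum_jc_je_{tK-j}.\tag{2}$$
Hence the entries of $U(\theta)=(U_t(\theta))_{t\in I}$ are i.i.d. under $\mathbb P_\vartheta$. Let $F_\vartheta$ be their distribution function and $\widehat F_\theta$ their empirical distribution function.

**Two tests.** Let $Z$ be the $n\times p\bar K$ matrix with rows $(s_{tK}^\top,\dots,s_{tK-\bar K+1}^\top)$, $t\in I$. A tilde denotes centering of each column over $I$. Let $\mathcal S$ be the space of sequences $(v_j)_{0\le j<\bar K}$ in $\mathbb R^p$ that are constant for $J\le j<K$ and zero for $j\ge K+J$. Define
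$$\mathcal H_0=\widetilde Z(\widetilde Z^\top\widetilde Z)^{+}\mathcal S,\qquad\mathcal H_\theta=\mathcal H_0+\operatorname{span}\{\widetilde X(\theta)\},$$
where $X(\theta)=(X_t(\theta))_{t\in I}$ and the superscript $+$ denotes the pseudoinverse. Let $\Pi_0$ and $\Pi_\theta$ be the orthogonal projections on these spaces. We *accept* $\vartheta$ if
$$\|\Pi_\theta U(\theta)\|^2\le\frac{\dim\mathcal H_\theta}{\delta(n-1)}\,\|\widetilde U(\theta)\|^2\tag{3}$$
and
$$\|\widehat F_\theta-F_\vartheta\|_\infty\le\sqrt{\log(2/\delta)/(2n)} .\tag{4}$$

**The prediction set.** Under $\mathbb P_\vartheta$, write $y_D=\bar y(\theta)+\xi^{\rm old}+\xi^{\rm new}$, where
$$\xi^{\rm old}=\sum_{d\le K(T-1)}\psi_{D-d}(a)e_d,\qquad\xi^{\rm new}=\sum_{K(T-1)<d\le D}\psi_{D-d}(a)e_d .\tag{5}$$
Let $\nu_\vartheta$ be the law of $\xi^{\rm new}$. Put $B(\theta)=1+\max_{1\le t<T}|U_t(\theta)|$, and let $\tau_\vartheta$ be the $(1-\delta)$-quantile of $|\xi^{\rm old}|/B(\theta)$ under $\mathbb P_\vartheta$.

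Let $\Phi$ be the countable family of continuous, compactly supported, piecewise linear functions $\mathbb R\to[0,1]$ with rational vertices. Call $\phi\in\Phi$ *feasible* if, for every accepted $\vartheta$,
$$\int\min_{|u|\le\tau_\vartheta B(\theta)}\phi\big(\bar y(\theta)+x+u\big)\,d\nu_\vartheta(x)\ge1-\alpha+3\delta .\tag{6}$$
The HDP set $\widehat{\mathcal C}$ uses the first feasible $\phi$, in a fixed enumeration, whose integral is within $\delta$ of the infimum over feasible functions. If none is feasible, $\widehat{\mathcal C}=\mathbb R$. Infeasibility of a given $\phi$ is the projection of a Borel set, so this rule is universally measurable.

### 3.2 Theoretical justifications of HDP

**Theorem 1.** *For all $K$ and $T$ as above and every surrogate path, $\widehat{\mathcal C}$ is honest.*

To study length, fix the true parameter $(\theta^0,P)$, with $\theta^0=(a^0,b^0)$. Probabilities and expectations without a subscript refer to it. We let $K\to\infty$ and allow $T$, $D$ and the surrogate path to depend on $K$. Call a law *regular* if it has mean zero, finite moments of all orders, and an absolutely continuous density $f$ with $\int(1+|x|)|f'(x)|\,dx<\infty$.

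**Condition 1.** The polynomial $a^0$ has no zero in $|z|\le1$, and $P$ is regular with variance $\sigma^2$.

**Condition 2.** The only polynomials $a,b$ of degrees at most $q,r$ with $a(0)=1$ and $b/a=b^0/a^0$ are $a^0,b^0$.

**Condition 3.** For large $K$, we have $\max_{d\le D}\|s_d\|\le\log K$ and $\|Z\|\le\sqrt n\log K$. Moreover, $\|\widetilde Zv\|\ge\sqrt n\,\|v\|/\log K$ for all $v$.

For $r=0$, Condition 2 holds as soon as $b^0\ne0$. Condition 3 says that the surrogate varies from day to day. Section B.4 verifies it, for $\gamma>1$, for every centered stationary Gaussian surrogate whose spectral density is bounded above and away from singularity. This includes stable Gaussian vector autoregressions with nonsingular innovations.

Write
$$\psi_j=\psi_j(a^0),\qquad\Psi=1/a^0(1)>0,\qquad\omega^2=\sigma^2\sum_j\psi_j^2 .$$
For a law $Q$ with finite variance, let $R_Q$ be the law of $\sum_{j\ge0}\psi_j\varepsilon_j$ with $\varepsilon_j$ i.i.d. from $Q$. For even $m\ge2$, let $\mathcal M_m$ contain the laws whose first $m-1$ moments equal those of $P$ and whose $m$th moment is at most that of $P$. Define
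$$\ell_m=\inf\Big\{\int\phi:\ \phi:\mathbb R\to[0,1]\text{ continuous},\ \int\phi\,dR_Q\ge1-\alpha\text{ for all }Q\in\mathcal M_m\Big\}.\tag{7}$$
Thus $\ell_m$ is the length needed by someone who knows $\theta^0$ and only $m$ moments of the errors. It is nonincreasing in $m$. Requiring equality of the $m$th moment gives the same value, by Lemma 1(b) below.

**Theorem 2.** *Let $m\ge2$ be even and assume Condition 1.*

*(i) If $T=o(K^m)$, then for any surrogate path and any honest sets $\mathcal C$,*
$$\lim_{M\to\infty}\liminf_{K\to\infty}\mathbb E\min(|\mathcal C|,M)\ge\ell_m .$$

*(ii) If Conditions 2 and 3 hold and $\log T/\log K\to\gamma$ with $\max(1,m-2)<\gamma<\infty$, then $|\widehat{\mathcal C}|\le\ell_m+o_p(1)$.*

*Consequently, if Conditions 1–3 hold and $\gamma>1$ is not an even integer, then*
$$|\widehat{\mathcal C}|\xrightarrow{p}\ell_{2\lceil\gamma/2\rceil},$$
*and no honest procedure has a smaller limit.*

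Theorem 2 says that $K^\gamma$ monthly totals are worth exactly the coefficients and the first $2\lceil\gamma/2\rceil$ moments of the daily errors. The construction uses neither $m$ nor $P$.

The proof of part (i) needs only asymptotic coverage at each fixed $(\theta^0,Q)$ with $Q$ regular. So the lower bound also applies to bootstrap or plug-in intervals with pointwise guarantees. In the limit, finite-sample validity over all error laws costs nothing further.

### 3.3 The roles of the surrogate and of normality

The next result shows what happens with too few months or with an uninformative surrogate.

**Theorem 3.** *Let $q\ge1$ and let $\mathcal C$ be honest.*

*(i) Assume Condition 1, $\max_{d\le D}\|s_d\|\le\log K$ and $T\log^2K=o(K)$. Then for every $M$,*
$$\liminf_{K\to\infty}\mathbb P(|\mathcal C|>M)\ge1-\alpha .$$

*(ii) Let $a^0\equiv1$, $b^0=0$ and $P=\mathcal N(0,\sigma^2)$. Then for every even $K$ and every $T$,*
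$$\mathbb E|\mathcal C|\ge(1-\alpha)\sigma\sqrt{2\pi KT}.$$

To see what the surrogate contributes, take $q\ge1$ and $r=0$. Suppose that in truth $y_d=\beta s_d+e_d$, with independent Gaussian white noises $s_d$ and $e_d$ and any fixed $\beta\neq0$. An honest procedure that discards the surrogate is in the situation of part (ii). For even $K$, its expected length grows at least like $\sqrt{KT}$. With the surrogate, HDP has bounded length in probability as soon as $\gamma>1$.

We now evaluate $\ell_m$. Let $z_\alpha$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$. Then $\ell_\infty=2z_\alpha\omega$ is the length of the Gaussian interval with known parameters.

**Theorem 4.** *Assume Condition 1. The constants $c,C>0$ below depend only on $\alpha$.*

*(i) We have $\ell_2\le4\omega/(3\sqrt\alpha)$, with equality if $a^0\equiv1$ and $\alpha\le1/3$.*

*(ii) If $P$ is Gaussian, then $\ell_\infty<\ell_m\le\ell_\infty+C\omega/m$ for every even $m$. Also $\ell_4\le\frac85(3/\alpha)^{1/4}\omega$.*

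*(iii) If $P$ is Gaussian and $a^0\equiv1$, then $\ell_m\ge\ell_\infty+c\,\omega/m$ for every even $m$.*

For Gaussian white noise and $K\ll T\ll K^2$, the best 95% set is therefore 52% longer than the Gaussian interval. Coming within a factor $1+\epsilon$ of that interval takes $K^{\Theta(1/\epsilon)}$ months.

**Remark 1.** Suppose that normality of the daily errors is known, and that only Gaussian $Q$ are tested in (3) and (4). The resulting set is valid for Gaussian errors. Under Conditions 1–3, its length is at most $\ell_\infty+o_p(1)$ for every $\gamma>1$; see the end of Section A.2. The alternatives used to prove Theorem 3 are Gaussian. Hence the transition at $T\approx K$ is caused by the unknown dynamics, and the later ones by the unknown error law.

### 3.4 A closed-form prediction interval

If an asymptotic guarantee suffices, least squares gives a simple interval. Regress $(Y_t)_{t\in I}$ on an intercept and $Z$. Let $\widehat\beta_j$ be the coefficient at lag $j$, with $\widehat\beta_{-1}=0$, and let $\widehat v$ be the mean squared residual. Put $\widehat w(z)=\sum_{j=0}^{q+r}(\widehat\beta_j-\widehat\beta_{j-1})z^j$. Let $\widehat\theta=(\widehat a,\widehat b)$ minimize the sum of squares of the first $q+r+1$ coefficients of $a\widehat w-b$. The interval is
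$$\bar y(\widehat\theta)\pm\widehat\omega\sqrt{V/\alpha},\qquad\widehat\omega^2=\frac{\widehat v\,\widehat a(1)^2}{K}\sum_{j<K}\psi_j(\widehat a)^2,\tag{8}$$
with $V$ uniform on $(0,1)$.

**Proposition 1.** *Assume Conditions 1–3 and $\log T/\log K\to\gamma\in(1,\infty)$. Then (8) has asymptotic coverage at least $1-\alpha$, and its length tends to $4\omega/(3\sqrt\alpha)$ in probability.*

By Theorems 2(i) and 4(i), this length is optimal when $a^0\equiv1$, $\alpha\le1/3$ and $1<\gamma<2$.

## 4 Discussions

We have shown that an informative daily surrogate makes valid daily inference of bounded length possible without any daily label, and we have found the shortest attainable length. The sample of Fan et al. (2025) has $K\approx30$ and $T=60$, so $\log T/\log K\approx1.2$. At that size our length results, being asymptotic, are only a guide. They suggest that normal-looking monthly residuals do not justify a Gaussian multiplier for daily intervals.

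Several questions remain. HDP optimizes over an infinite-dimensional confidence set, and we give no efficient algorithm for it. The exact behavior at $\gamma=1,2,4,\dots$ is open. Condition 3 excludes covariates that are constant within a month, although Theorem 1 and the lower bounds allow them. Finally, like the source model, (1) has no feedback from the target errors to the surrogate.

---

# Supplementary Material

Constants $c,C>0$ and $\rho\in(0,1)$ do not depend on $K$ and may change between occurrences. We write $x\lesssim y$ if $x\le(\log K)^Cy$ for large $K$. A quantity is *negligible* if it is smaller than every power of $1/K$. In all asymptotic arguments $T$ is bounded by a power of $K$, so $\rho^J$ times any power of $KT$ is negligible. Total variation distance is denoted by TV.

Let $\xi_d=\sum_{j<d}\psi_je_{d-j}$ be the noise in $y_d$ when $a=a^0$, and let $N_t$ be its total over month $t$. The three lemmas stated in Section A are proved in Section B.

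## A Proofs of main results

### A.1 Proof of Theorem 1

Work under $\mathbb P_\vartheta$. The entries of $U=U(\theta)$ are exchangeable. Given their unordered values, the conditional expectation of $\widetilde U\widetilde U^\top$ is therefore
$$\frac{\|\widetilde U\|^2}{n-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}n\Big).$$
The space $\mathcal H_\theta$ is nonrandom and orthogonal to $\mathbf 1$. By Markov's inequality, (3) fails with probability at most $\delta$. The same holds for (4), because $\mathbb P_\vartheta(\|\widehat F_\theta-F_\vartheta\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990).

Let $\mathcal E$ be the event that $\vartheta$ is accepted and $|\xi^{\rm old}|\le\tau_\vartheta B(\theta)$. Then $\mathbb P_\vartheta(\mathcal E)\ge1-3\delta$. The event $\mathcal E$, the chosen inclusion function and $\xi^{\rm old}$ depend only on the errors up to day $K(T-1)$. These are independent of $\xi^{\rm new}$. By (6), the coverage given these errors is at least $1-\alpha+3\delta$ on $\mathcal E$. Hence the coverage is at least $(1-3\delta)(1-\alpha+3\delta)\ge1-\alpha$. ∎

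### A.2 Proof of Theorem 2

The first lemma shows that (7) is stable under approximation. The second shows that the totals cannot separate laws with enough common moments.

**Lemma 1.** *Assume Condition 1, let $m$ be even and let $0<\epsilon\le\alpha/8$. The following hold with $C$ independent of $\epsilon$ and of $\phi:\mathbb R\to[0,1]$.*

*(a) Suppose that $\phi$ is continuous and $\int\phi\,dR_Q\ge1-\alpha-2\epsilon$ on $\mathcal M_m$. Then some $\phi_1\in\Phi$ satisfies $\int\phi_1\,dR_Q\ge1-\alpha+\epsilon$ on $\mathcal M_m$ and $\int\phi_1\le\int\phi+C\epsilon$.*

*(b) Suppose that $\phi$ is measurable and $\int\phi\,dR_Q\ge1-\alpha-\epsilon$ for every regular $Q$ with the same first $m+1$ moments as $P$. Then $\int\phi\ge\ell_m-C\epsilon$.*

**Lemma 2.** *Assume Condition 1. Let $Q$ be regular with the same first $k\ge2$ moments as $P$, and let $T=o(K^{k-1})$. Writing $\mathcal L_Q$ for laws under errors from $Q$,*
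$$\operatorname{TV}\big(\mathcal L_Q(N_1,\dots,N_T,\xi_D),\ \mathcal L_P(N_1,\dots,N_T)\otimes R_Q\big)\to0 .$$

**Part (i).** Let $\Lambda$ be the left side of the claimed inequality. We may assume that it is finite. Fix a large $M$ and pass to a subsequence along which $\mathbb E\min(|\mathcal C|,M)\le\Lambda+o(1)$. Then $\mathbb P(|\mathcal C|>M)\le\epsilon:=(\Lambda+1)/M$ eventually.

Let $\phi_K$ be the inclusion function of $\mathcal C$, and set
$$\bar\phi_K(x)=\mathbb E\big[\phi_K(\bar y(\theta^0)+x)\,\mathbb I(|\mathcal C|\le M)\big].$$
Then $\int\bar\phi_K\le\Lambda+o(1)$. A further subsequence converges weak-$*$ in $L^\infty(\mathbb R)$ to a function $\bar\phi$ with $0\le\bar\phi\le1$ and $\int\bar\phi\le\Lambda$.

Let $Q$ be regular with the same first $m+1$ moments as $P$. Coverage at $(\theta^0,Q)$ and Lemma 2 with $k=m+1$ give
$$1-\alpha\le\int\bar\phi_K\,dR_Q+\epsilon+o(1).$$
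Since $R_Q$ has a density, $\int\bar\phi\,dR_Q\ge1-\alpha-\epsilon$. Lemma 1(b) yields $\Lambda\ge\ell_m-C\epsilon$. Letting $M\to\infty$ proves (i).

**Part (ii).** Write $w=b/a=\sum_jw_jz^j$ and $w^0=b^0/a^0$. On a small neighborhood of $\theta^0$ we have $|\lambda_i|\le\rho$. There, the $j$th coefficients of $1/a$ and $w$, and their derivatives in $\theta$, are $O(\rho^j)$. Hence, on this neighborhood,
$$A_i=O(\rho^K)\ \ (i\ge1),\qquad c_j=\sum_{l=\max(0,j-K+1)}^j\psi_l(a)+O(\rho^K).\tag{A.1}$$

*Step 1: accepted coefficients are close to $\theta^0$.* Let $N^{(i)}=(N_{t-i})_{t\in I}$. The covariance matrix of $(N_1,\dots,N_T)$ has norm at most $K\sigma^2(\sum_j|\psi_j|)^2$. Also $\dim\mathcal H_\theta\le p(2J+1)+1$, and $\delta\to0$. So with probability tending to one, $(\theta^0,P)$ is accepted and
$$\sum_{t\le T}N_t^2\lesssim KT,\qquad\max_{0\le i\le q}\|\Pi_0N^{(i)}\|^2\lesssim K.\tag{A.2}$$
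We work on this event. All bounds below are uniform over accepted parameters.

Let $\Delta(\theta)\in\mathbb R^{p\bar K}$ collect the first $\bar K$ coefficients of $A(z^K)\Gamma(z)\{w^0(z)-w(z)\}$. The polynomial $A(z^K)\Gamma w=cb$ has degree less than $\bar K$ for large $K$, and $\sum_i|A_i|\le2^q$. Thus the remaining coefficients involve only $w^0$ and have total size $O(\rho^K)$. Uniformly over all $\theta$,
$$U(\theta)=Z\Delta(\theta)+\sum_{i=0}^qA_iN^{(i)}+\text{negligible}.\tag{A.3}$$

In the same way, $(Y_{t-i})_{t\in I}$ is the sum of $N^{(i)}$, a negligible term, and $Z$ times a vector of norm $O(\sqrt K)$. Therefore $\|U(\theta)+X(\theta)\|^2\lesssim KT$. Since $\widetilde X(\theta)\in\mathcal H_\theta$, this gives $\|(\mathbf I-\Pi_\theta)\widetilde U(\theta)\|^2\lesssim KT$. The factor on the right of (3) is at most $1/2$ for large $K$, so $\|\widetilde U(\theta)\|^2\lesssim KT$. A second use of (3) yields
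$$\|\Pi_0U(\theta)\|^2\le\|\Pi_\theta U(\theta)\|^2\lesssim K .$$

For a unit vector $v\in\mathcal S$, put $x=\widetilde Z(\widetilde Z^\top\widetilde Z)^{-1}v\in\mathcal H_0$. Then $x^\top Z\Delta=v^\top\Delta$ and $\|x\|\le n^{-1/2}\log K$. With (A.2) and (A.3), we obtain
$$\sup_{v\in\mathcal S,\ \|v\|=1}|v^\top\Delta(\theta)|\lesssim\sqrt{K/T}.\tag{A.4}$$
For $j<K$ we have $\Delta_j=\sum_{l\le j}(w_l^0-w_l)$, and the first $J$ coordinates are unrestricted in $\mathcal S$. Hence $\|w_l^0-w_l\|\lesssim\sqrt{K/T}$ for $l\le q+r$.

Consider the affine map sending $(a,b)$ to the first $q+r+1$ coefficients of $aw^0-b=a(w^0-w)$. If it vanishes, then $ab^0-a^0b$ has degree at most $q+r$ and is divisible by $z^{q+r+1}$, so it is zero. By Condition 2, the only zero of the map is $\theta^0$. Its linear part is thus injective. The coefficients of admissible $a$ are bounded, so
$$\|\theta-\theta^0\|\lesssim\sqrt{K/T}.\tag{A.5}$$
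Since $\gamma>1$, the right side decays like a power of $K$, and (A.1) applies.

*Step 2: accepted laws nearly reproduce the true monthly law.* Near $\theta^0$, we have $\Delta_j=w^0(1)-w(1)+O(\rho^J)$ for $J\le j<K$, and $\Delta_j=O(\rho^J)$ for $j\ge K+J$. So $\Delta(\theta)$ is at negligible distance from $\mathcal S$, and (A.4) gives $\|\Delta(\theta)\|\lesssim\sqrt{K/T}$. By (A.1)–(A.3) and Condition 3,
$$\|U(\theta)-U(\theta^0)\|\lesssim\sqrt K .\tag{A.6}$$

Let $W_\vartheta=K^{-1/2}\sum_jc_j\varepsilon_j$ with $\varepsilon_j$ i.i.d. from $Q$, and let $W_0$ be this variable at $(\theta^0,P)$. Let $g$ be Lipschitz with compactly supported derivative.

By (4) and integration by parts, $\mathbb Eg(W_\vartheta)$ differs from the average of $g(U_t(\theta)/\sqrt K)$ over $I$ by an amount $\lesssim\|g'\|_1T^{-1/2}$. The same holds at $(\theta^0,P)$. By (A.6), the two averages differ by an amount $\lesssim\|g'\|_\infty T^{-1/2}$. Thus, with $\eta=T^{-1/2}(\log K)^C$,
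$$|\mathbb Eg(W_\vartheta)-\mathbb Eg(W_0)|\le\eta\,(\|g'\|_\infty+\|g'\|_1)\quad\text{for all such }g.\tag{A.7}$$

Let $\mathcal T_K$ be the nonrandom set of parameters satisfying (A.7) and $\|\theta-\theta^0\|\le\eta\sqrt K$. For a suitable $C$, it contains every accepted parameter on our event. The next lemma passes from the monthly law to daily moments, without assuming that the candidate law has any.

**Lemma 3.** *Under the assumptions of part (ii), let $(\theta_K,Q_K)\in\mathcal T_K$. For large $K$ there are laws $Q_K^*$ supported in $[-K,K]$ with $\operatorname{TV}(Q_K,Q_K^*)\le C\eta/K$. The first $m$ moments of $Q_K^*$ converge to those of $P$.*

*Step 3: the old errors do not matter.* Work under any sequence $\vartheta_K\in\mathcal T_K$. Let $d_*$ maximize $|e_d|$ over $1\le d\le K(T-1)$, with ties broken uniformly at random. For $d\ne d'$, symmetry gives
$$\mathbb P_{\vartheta_K}(d_*=d,\ |e_{d'}|>K)\le\frac{Q_K(|x|>K)}{K(T-1)-1},$$
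and $Q_K(|x|>K)\le C\eta/K$ by Lemma 3. Sum over the pairs with $|d-d'|\le\bar K$, and add a union bound over month $T-1$. With probability at least $1-C\eta\ge1-\delta$, both of the following hold:

- no error in month $T-1$ exceeds $K$ in absolute value;
- no other error up to day $K(T-1)$ and within $\bar K$ days of $d_*$ does so.

Suppose that these hold and $|e_{d_*}|>K$. Then $d_*$ lies in a month $t\le T-2$. By (2) and (A.1), the coefficient of $e_{d_*}$ in $U_t+U_{t+1}$ is $1/a(1)+O(\rho^K)\ge\Psi/2$. The other terms contribute $O(K^2)$. So $|e_{d_*}|\le CK^2B(\theta_K)$, a bound that is trivial when $|e_{d_*}|\le K$.

Since $|\xi^{\rm old}|\le C\rho^K|e_{d_*}|$, we get $\tau_{\vartheta_K}\le CK^2\rho^K$. On the observed data, (A.2) and (A.5) bound $B(\theta)$ by a power of $K$. Hence $\tau_\vartheta B(\theta)\to0$ uniformly over accepted parameters.

*Step 4: a nearly optimal function is feasible.* Fix a small $\epsilon>0$. By (7) and Lemma 1(a), some $\phi\in\Phi$ has $\int\phi\le\ell_m+C\epsilon$ and $\int\phi\,dR_Q\ge1-\alpha+\epsilon$ on $\mathcal M_m$.

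Take any sequence $\vartheta_K\in\mathcal T_K$. The laws $Q_K^*$ are tight. By uniform integrability and Fatou's lemma, each subsequential limit $Q$ lies in $\mathcal M_m$. The sum $\xi^{\rm new}$ has between $K$ and $(h+1)K$ terms, so replacing $Q_K$ by $Q_K^*$ changes its law by $O(\eta)$ in TV. The weights decay geometrically and the second moments of $Q_K^*$ are bounded. Hence $\nu_{\vartheta_K}\to R_Q$ weakly along the subsequence. It follows that
$$\liminf_{K\to\infty}\inf_{\vartheta\in\mathcal T_K}\int\phi\,d\nu_\vartheta\ge1-\alpha+\epsilon .$$

Moreover, $|\bar y(\theta)-\bar y(\theta^0)|\le C\|\theta-\theta^0\|\log K\to0$ uniformly on $\mathcal T_K$. Translate $\phi$ by a rational number within $1/K$ of $\bar y(\theta^0)$. Since $\phi$ is Lipschitz and $\delta\to0$, Step 3 shows that this translate satisfies (6) for large $K$. Thus $|\widehat{\mathcal C}|\le\ell_m+C\epsilon+\delta$ with probability tending to one, which proves (ii).

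For the last assertion, take $m=2\lceil\gamma/2\rceil$, so that both parts apply. For $M>\ell_m$ and $\epsilon>0$, part (ii) gives
$$\mathbb E\min(|\widehat{\mathcal C}|,M)\le\ell_m-\epsilon\,\mathbb P(|\widehat{\mathcal C}|<\ell_m-\epsilon)+o(1).$$
By Theorem 1 and part (i), the probability on the right tends to zero. ∎

For Remark 1, run the proof of (ii) with $m=2$. The limits $Q$ in Step 4 are then centered Gaussian laws with variance at most $\sigma^2$. So $\phi$ may be any element of $\Phi$ that equals one on a neighborhood of $[-z_\alpha\omega,z_\alpha\omega]$.

### A.3 Proof of Theorem 3

**Part (i).** By Lemma 2 with $k=2$, replacing $P$ by $\mathcal N(0,\sigma^2)$ changes the law of the totals by $o(1)$ in TV. Fix $\lambda\in(0,1)$ and define the alternative $\vartheta'$ by
$$a'(z)=1+\lambda z,\qquad b'\equiv(1+\lambda)\Psi b^0(1),\qquad Q'=\mathcal N\big(0,(1+\lambda)^2\Psi^2\sigma^2\big).$$

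The two Gaussian models have the same long-run multiplier and the same long-run variance. Their impulse responses decay geometrically. So under either one,
$$\mathbb EY_t=\Psi b^0(1)^\top\sum_{d=(t-1)K+1}^{tK}s_d+O(\log K),$$
$$\operatorname{Cov}(Y_t,Y_{t'})=K\Psi^2\sigma^2\,\mathbb I(t=t')+O(\rho^{|t-t'|}).$$
Both covariance matrices are within $O(1)$ of $K\Psi^2\sigma^2\mathbf I$ in operator norm. The Kullback–Leibler divergence between the two laws is therefore $O(T/K^2+T\log^2K/K)=o(1)$.

Apply Lemma 2 to $a'$, with both error laws equal to $Q'$. Under $\vartheta'$, up to $o(1)$ in TV, $y_D$ is independent of the totals and Gaussian with variance $v_\lambda=\Psi^2\sigma^2(1+\lambda)/(1-\lambda)$. Coverage at $\vartheta'$ now gives
$$1-\alpha\le M(2\pi v_\lambda)^{-1/2}+\mathbb P(|\mathcal C|>M)+o(1).$$
Let $K\to\infty$ and then $\lambda\to1$.

**Part (ii).** Take $a'(z)=1+z$, $b'=0$ and $Q'=\mathcal N(0,2\sigma^2)$. Then $y_{d-1}+y_d=e_d$, so $Y_t$ is the sum of the errors on the even days of month $t$. The totals are i.i.d. $\mathcal N(0,K\sigma^2)$, exactly as under the true parameter.

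Under this alternative, $y_D=\sum_{d\le D}(-1)^{D-d}e_d$ contains at least $KT/2$ errors from odd days. These are independent of the totals. So the conditional density of $y_D$ given the data is at most $(2\pi KT\sigma^2)^{-1/2}$. Coverage gives $1-\alpha\le(2\pi KT\sigma^2)^{-1/2}\,\mathbb E|\mathcal C|$. ∎

### A.4 Proof of Theorem 4

**Part (i).** The function $\phi(x)=(1-\alpha x^2/\omega^2)_+$ satisfies the constraint in (7) for $m=2$. Its integral is $4\omega/(3\sqrt\alpha)$.

For the converse, let $a^0\equiv1$ and use the extremal law of Gauss's inequality. It has mass $1-3\alpha$ at zero and spreads mass $3\alpha$ uniformly on $[-\sigma/\sqrt\alpha,\sigma/\sqrt\alpha]$. This law lies in $\mathcal M_2$, so every $\phi$ allowed in (7) satisfies
$$1-\alpha\le1-3\alpha+\frac{3\alpha^{3/2}}{2\sigma}\int\phi .$$
Hence $\int\phi\ge4\sigma/(3\sqrt\alpha)$.

**Part (ii), upper bounds.** Rescale so that $\omega=1$, and let $Q\in\mathcal M_m$. By additivity of cumulants, $R_Q$ has the first $m-1$ moments of $\mathcal N(0,1)$ and no larger $m$th moment. The function $(1-\alpha x^4/3)_+$ gives the bound on $\ell_4$.

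For general $m$, put $\Omega=\sqrt m/2$. By Taylor's formula, for $|u|\le\Omega$ the characteristic function of $R_Q$ differs from $e^{-u^2/2}$ by at most
$$2\,\frac{(u^2/2)^{m/2}}{(m/2)!}\le2(e/4)^{m/2}.$$
Let $\zeta$ have density proportional to $\{\sin(x/4)/x\}^4$. It has mean zero and finite variance, and its characteristic function vanishes outside $[-1,1]$. For $z\in[z_\alpha,z_\alpha+1]$, set $\phi(x)=\mathbb P(|x+\zeta/\Omega|\le z)$, so that $\int\phi=2z$. Fourier inversion, followed by a second-order Taylor expansion in $\zeta/\Omega$, gives
$$\int\phi\,dR_Q\ge\mathbb P(|\mathcal N(0,1)|\le z)-C\Omega^{-2}-C\Omega(e/4)^{m/2}.$$
Taking $z=z_\alpha+C'/m$ proves the bound for large $m$. The remaining values of $m$ follow from part (i).

**Hermite perturbations.** For the lower bounds, rescale so that $\sigma=1$, and let $f$ be the standard normal density. Let
$$u_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$$
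be the Hermite functions. We use three classical facts (Indritz, 1961; Szegő, 1975, §8.22). First, $|u_k|\le1$. Second, $|u_k(x)|\le Ck^{-1/4}$ for $|x|\le\sqrt k$. Third, for fixed $x$,
$$u_k(x)=\Big(\frac{2}{\pi^2k}\Big)^{1/4}\Big\{\cos\Big(\sqrt{2k+1}\,x-\frac{k\pi}2\Big)+o(1)\Big\}.\tag{A.8}$$

Put $\chi_k(x)=u_k(x)e^{-x^2/2}$. This function integrates to zero against polynomials of degree less than $k$. It satisfies $\|\chi_k\|_\infty\le Ck^{-1/4}$ and $\chi_{k-1}'=-\sqrt{2k}\,\chi_k$. For $k>m$ and $|t|\le(2\pi)^{-1/2}$, the function $f+t\chi_k$ is the density of a law $Q_t\in\mathcal M_m$. Write $\mathcal I=[-z_\alpha\omega,z_\alpha\omega]$.

**Part (ii), strict inequality.** Let $f_\omega$ be the density of $R_P$ and $\lambda=f_\omega(z_\alpha\omega)$. Every integrable $\phi$ allowed in (7) satisfies
$$\int|\mathbb I_{\mathcal I}-\phi|\,|f_\omega-\lambda|=\int(\mathbb I_{\mathcal I}-\phi)(f_\omega-\lambda)\le\lambda\Big(\int\phi-\ell_\infty\Big).$$
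So $\ell_m\ge\ell_\infty$. Suppose that equality holds. Then a minimizing sequence has a subsequence converging almost everywhere to $\mathbb I_{\mathcal I}$. Hence $R_{Q_t}(\mathcal I)\ge R_P(\mathcal I)$ for all the $k$ and $t$ above.

With standard normal $\varepsilon_i$, define
$$G_j(x)=\mathbb P\Big(\psi_jx+\sum_{i\ne j}\psi_i\varepsilon_i\in\mathcal I\Big),\qquad G(x)=\sum_{j\ge0}\{G_j(x)-G_j(0)\}.$$
For $j\ge1$ we have $|G_j(x)-G_j(0)|\le\min(1,C|\psi_jx|)$, because $\varepsilon_0$ has a bounded density. This remains true when some of the $\varepsilon_i$ have law $Q_t$. Replace $P$ by $Q_t$ one variable at a time and use dominated convergence. This gives
$$R_{Q_t}(\mathcal I)-R_P(\mathcal I)=t\int G\chi_k+o(t).$$

Both signs of $t$ are allowed, so $\int G\chi_k=0$ for all $k>m$. Also $G(x)=O(\log(2+|x|))$. By completeness of the Hermite polynomials, $G$ is almost everywhere a polynomial, and by the growth bound it is almost everywhere constant.

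However, $G(x)\to0$ as $x\to0$. Every term of $G$ is nonpositive, so $\limsup_{|x|\to\infty}G(x)\le-G_0(0)<0$. This contradiction proves $\ell_m>\ell_\infty$.

**Part (iii).** Now $R_Q=Q$ and $\omega=1$. For even $k$,
$$\int_{\mathcal I}\chi_k=-\sqrt{2/k}\;\chi_{k-1}(z_\alpha).$$
As $k$ runs over the even integers in $(m,2m]$, the phase $\sqrt{2k-1}\,z_\alpha$ moves in steps of size $o(1)$ over a range tending to infinity. By (A.8), for large $m$ some such $k$ has $|\int_{\mathcal I}\chi_k|\ge ck^{-3/4}$.

Take $v=\pm\epsilon k^{-1/4}\chi_k$, with the sign chosen so that $\int_{\mathcal I}v\le-c\epsilon/k$. Then $\|v\|_\infty\le C\epsilon/\sqrt k$. For real $x,y$,
$$(x+y)_+\le x_++y\,\mathbb I(x>0)+|y|\,\mathbb I(|x|\le|y|).$$
For small $\epsilon$, the set where $|f-\lambda|\le\|v\|_\infty$ has measure at most $C\|v\|_\infty$. So every integrable $\phi$ allowed in (7) satisfies
$$1-\alpha-\lambda\int\phi\le\int(f+v-\lambda)_+\le1-\alpha-\lambda\ell_\infty-\frac{c\epsilon}k+\frac{C\epsilon^2}k .$$
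A small fixed $\epsilon$ gives the claim for large $m$. Monotonicity of $\ell_m$ covers the other values. ∎

### A.5 Proof of Proposition 1

As in (A.3), $(Y_t)_{t\in I}=Z\beta+N^{(0)}$ up to a negligible term, with $\beta_j=\sum_{l\le j}w_l^0$ for $j<K$. By Condition 3, each coordinate of $\widehat\beta-\beta$ is $O_p(\sqrt{K/T}\log K)$. The affine map in Step 1 of Section A.2 is injective, so $\widehat\theta-\theta^0$ has the same order. Hence $\bar y(\widehat\theta)-\bar y(\theta^0)=o_p(1)$.

The regression removes $O(K)$ dimensions, so
$$\widehat v/K=\|N^{(0)}\|^2/(nK)+O_p(K/n).$$
By (A.1) and (A.3), $N^{(0)}$ differs negligibly from $U(\theta^0)$ in probability. The entries of $U(\theta^0)/\sqrt K$ are i.i.d. with bounded fourth moments, and their second moment tends to $\Psi^2\sigma^2$. Thus $\widehat v/K\to\Psi^2\sigma^2$ and $\widehat\omega\to\omega$ in probability.

The length of (8) is $4\widehat\omega/(3\sqrt\alpha)$. Its coverage tends to $\int(1-\alpha x^2/\omega^2)_+\,dR_P\ge1-\alpha$. ∎

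## B Proofs of lemmas and additional technical details

### B.1 Proof of Lemma 1

**Part (a).** The laws $R_Q$, $Q\in\mathcal M_m$, have second moments at most $\omega^2$. So a fixed $\phi_0\in\Phi$ has $\int\phi_0\,dR_Q\ge1-\alpha/2$ for all of them. With $\lambda=8\epsilon/\alpha$, the function $(1-\lambda)\phi+\lambda\phi_0$ has $R_Q$-integral at least $1-\alpha+2\epsilon$. Its Lebesgue integral is at most $\int\phi+C\epsilon$. By tightness, it can be approximated from below by an element of $\Phi$ at a loss of at most $\epsilon$ in every $R_Q$-integral.

**Part (b).** Let $\mu_j$ be the moments of $P$, and let $\tau>0$ be small. Convolution with $\mathcal N(0,\tau^2)$ acts on moments by a triangular linear map within $O(\tau^2)$ of the identity. So there are numbers $\mu_j^\tau=\mu_j+O(\tau^2)$, $0\le j\le m+1$, that this map sends to $\mu_0,\dots,\mu_{m+1}$.

Fix $Q\in\mathcal M_m$. Condition it on a large bounded interval to get a law $Q_1$ with $\operatorname{TV}(Q,Q_1)\le\tau$, whose first $m$ moments are within $\tau^2$ of those of $Q$. Set
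$$\beta_j=\tau^{-1}\Big\{\mu_j^\tau-(1-\tau)\int x^j\,dQ_1\Big\},\qquad0\le j\le m+1 .$$
Then $\beta_0=1$, $\beta_j=\mu_j+O(\tau)$ for $j<m$, and $\beta_m\ge\mu_m-O(\tau)$, uniformly in $Q$.

The matrix $(\mu_{i+j})_{0\le i,j\le m/2}$ is positive definite because $P$ has a density. For small $\tau$, so is $(\beta_{i+j})_{0\le i,j\le m/2}$, since $\beta_m$ appears only on its diagonal. Whenever this matrix is positive definite, some finitely supported law $Q_2$ has moments $\beta_0,\dots,\beta_{m+1}$, whatever the value of $\beta_{m+1}$ (Curto and Fialkow, 1991; this is Gaussian quadrature).

Let $Q'=(1-\tau)Q_1+\tau Q_2$. It has compact support, and $\operatorname{TV}(Q,Q')\le2\tau$. The law $Q''=Q'*\mathcal N(0,\tau^2)$ is regular and has the same first $m+1$ moments as $P$.

Let $\phi^\tau$ be the convolution of $\phi$ with $\mathcal N(0,\tau^2\sum_j\psi_j^2)$. It has the same integral as $\phi$ and Lipschitz constant at most $1/\tau$. Moreover,
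$$\int\phi^\tau\,dR_{Q'}=\int\phi\,dR_{Q''}\ge1-\alpha-\epsilon .$$
Couple the first $k$ summands of $R_Q$ and $R_{Q'}$ maximally, and bound the remaining ones in mean. This gives
$$\Big|\int\phi^\tau\,d(R_Q-R_{Q'})\Big|\le2\tau k+C\rho^k/\tau .$$
With $k=\lceil\tau^{-1/2}\rceil$ and $\tau$ small, the right side is at most $\epsilon$, uniformly in $Q$. Part (a), applied to $\phi^\tau$, now shows that $\ell_m\le\int\phi+C\epsilon$. ∎

### B.2 Proof of Lemma 2

*Step 1: localizing the weights.* Write $(N_1,\dots,N_T,\xi_D)^\top=\mathbf Me$ with $e=(e_1,\dots,e_D)^\top$, and put $\Psi_j=\psi_0+\dots+\psi_j$. Define a matrix $\mathbf M'$ of the same size as follows. For $0\le j<K$, the error on day $tK-j$ enters the totals in one of two ways:

- if $j\ge J$, it enters only $N_t$, with weight $\Psi$;
- if $j<J$, it enters only $N_t$ and $N_{t+1}$, with weights $\Psi_j$ and $\Psi-\Psi_j$.

Totals beyond month $T$ are ignored. The last row of $\mathbf M'$ produces $\xi'=\sum_{j<J}\psi_je_{D-j}$. All entries of $\mathbf M-\mathbf M'$ are $O(\rho^J)$.

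The columns of $\mathbf M'$ for the first days of months $1,\dots,T$ and for day $D$ form the matrix $\operatorname{diag}(\Psi,\dots,\Psi,1)$. So $\mathbf M'$ has a bounded right inverse, and $\mathbf M=\mathbf M'(\mathbf I+\mathbf E)$ with $\mathbf E$ negligible.

Let $f$ be the error density, and put $\mathbf G_s=(\mathbf I+s\mathbf E)^{-1}\mathbf E$ for $s\in[0,1]$. For smooth compactly supported $g$ with $|g|\le1$, integration by parts gives
$$\Big|\frac{d}{ds}\mathbb Eg\big((\mathbf I+s\mathbf E)e\big)\Big|\le\int\big|\operatorname{div}\{f^{\otimes D}(x)\mathbf G_sx\}\big|\,dx\le C\sum_{i,j}|(\mathbf G_s)_{ij}| .$$
The last step uses regularity, and the right side is negligible. Hence the laws of $\mathbf Me$ and $\mathbf M'e$ are at negligible TV distance, under $P$ and under $Q$. We may work with $\mathbf M'$.

*Step 2: independent blocks.* Cut each of the months $1,\dots,T$ after its first $\lfloor K/2\rfloor$ days. This splits the days into $T+1$ blocks, whose contributions to $\mathbf M'e$ are independent. We divide the contributions to the totals by $\sqrt K$.

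The first block contributes a scaled i.i.d. sum to $N_1$. For summands with a density and finite variance, the central limit theorem holds in TV. So this contribution converges in TV to $\mathcal N(0,\Psi^2\sigma^2/2)$ under both laws.

The last block contributes $(S+S',\xi')$ to the last two coordinates. Here $S'=o_p(1)$ comes from the last $J$ days of month $T$, and $S$ is a scaled i.i.d. sum independent of $(S',\xi')$. By the same theorem, the law of the pair is within $o(1)$ of $\mathcal N(0,\Psi^2\sigma^2/2)\otimes\mathcal L(\xi')$. Under $Q$, the law of $\xi'$ tends to $R_Q$ in TV, because $e_D$ has a density and translation is continuous in $L^1$.

Each of the $T-1$ middle blocks contributes to two consecutive totals an independent copy of
$$W=K^{-1/2}\sum_{j=1}^Kv_j\varepsilon_j\in\mathbb R^2 .$$
The vectors $v_j$ are bounded. At least $K/3$ of them equal $(\Psi,0)$, and at least $K/3$ equal $(0,\Psi)$. Squared Hellinger distance $H^2$ is subadditive over products and controls TV. So it remains to prove that
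$$H^2\big(\mathcal L_P(W),\mathcal L_Q(W)\big)\le CK^{1-k}.\tag{B.1}$$

*Step 3: an Edgeworth expansion.* The covariance $\Sigma$ of $W$ is the same under both laws and tends to $\Psi^2\sigma^2\mathbf I/2$. Fix either law, with characteristic function $\varphi$ and cumulants $\kappa_l$. Its density is bounded, so $\varphi\in L^2$ and $|\varphi(x)|\le\exp\{-c\min(x^2,1)\}$. The characteristic function of $W$ satisfies
$$|\varphi_W(u)|\le\big|\varphi(\Psi u_1/\sqrt K)\,\varphi(\Psi u_2/\sqrt K)\big|^{K/3}.$$
Hence the integral of $|\varphi_W|$ over $\|u\|>\log K$ is negligible.

For $\|u\|\le\log K$, Taylor's formula gives
$$\varphi_W(u)=e^{-u^\top\Sigma u/2}\sum_{i=0}^{2k}\frac{\lambda(u)^i}{i!}+O(K^{-k+o(1)}),\qquad\lambda(u)=\sum_{l=3}^{2k+1}\frac{\kappa_l}{l!\,K^{l/2}}\sum_j(\mathrm i\,u^\top v_j)^l .$$
By Fourier inversion, the density of $W$ is, uniformly in $x$,
$$f_\Sigma(x)\{1+\pi(x)\}+O(K^{-k+o(1)}).\tag{B.2}$$
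Here $f_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. The polynomial $\pi$ has bounded degree, has coefficients $O(K^{-1/2})$, and satisfies $\int f_\Sigma\pi=0$.

The terms of order $l$ in $\lambda$ have coefficients $O(K^{1-l/2})$, and the cumulants of $P$ and $Q$ agree up to order $k$. So the two polynomials $\pi_P$ and $\pi_Q$ have coefficients differing by $O(K^{(1-k)/2})$.

On the disc $\|x\|\le\log K$, we have $|\pi_P|,|\pi_Q|\le1/2$ for large $K$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$ for the remainders in (B.2), the disc contributes to $H^2$ at most
$$C\int f_\Sigma(\pi_P-\pi_Q)^2+O(K^{-k+o(1)})=O(K^{1-k}).$$
Integrating (B.2) over the disc shows that each law puts mass $O(K^{-k+o(1)})$ outside it. This proves (B.1). ∎

### B.3 Proof of Lemma 3

Write $W=W_{\vartheta_K}$ with $\vartheta_K=(\theta_K,Q_K)$. By (A.1), the weights $c_j$ are bounded and at least $K/2$ of them exceed $\Psi/2$. At most $(q+1)K$ are nonzero, and
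$$K^{-1}\sum_jc_j^l\to\Psi^l\quad\text{for every }l\ge1.\tag{B.3}$$
The same holds at $\theta^0$. In particular, every moment of $W_0$ is bounded.

We have $\eta=K^{-\gamma/2+o(1)}$ and $\gamma>m-2$. So we can fix $\epsilon\in(0,1/4)$ such that $x=K^\epsilon$ satisfies
$$\eta x^{2m}=o(K^{1-m/2}).\tag{B.4}$$

*Truncation.* The probability that $|W_0|>x-1$ is negligible. Apply (A.7) to the function that is zero on $[1-x,x-1]$, one outside $[-x,x]$, and linear in between. This gives $\mathbb P(|W|>x)\le C\eta$.

Let $(\varepsilon_j')$ be an independent copy of $(\varepsilon_j)$, with corresponding sum $W'$. Lévy's inequality for symmetric summands yields
$$\mathbb P\Big(\max_j|c_j(\varepsilon_j-\varepsilon_j')|>2x\sqrt K\Big)\le2\,\mathbb P(|W-W'|>2x)\le C\eta .$$
Put $M=4x\sqrt K/\Psi$ and $p_K=\mathbb P(|\varepsilon_0-\varepsilon_0'|>M)$. Then $1-(1-p_K)^{K/2}\le C\eta$, so $p_K\le C\eta/K$.

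By Fubini's theorem, some interval of length $2M$ has $Q_K$-mass at least $1-p_K$. Let $Q_K^*$ be $Q_K$ conditioned on this interval, and let $W^*$ be the corresponding sum. Then $\operatorname{TV}(Q_K,Q_K^*)\le C\eta/K$, and the laws of $W$ and $W^*$ are within $C\eta$ in TV. In particular, $\mathbb P(|W^*|>x)\to0$.

*Moments of $W^*$.* Let $v^2=\operatorname{Var}(W^*)$. The centered summands of $W^*$ are bounded by $Cx$. So the difference of two independent copies of $W^*$ has second moment $2v^2$ and fourth moment at most $12v^4+Cx^2v^2$.

Suppose that $v>2x$ along a subsequence. By the Paley–Zygmund inequality, the difference then exceeds $2x$ in absolute value with probability bounded away from zero. This contradicts $\mathbb P(|W^*|>x)\to0$. Thus $v\le2x$ for large $K$.

Chebyshev's inequality now gives $|\mathbb EW^*|\le5x$, and Rosenthal's inequality gives $\mathbb E|W^*|^l\le C_lx^l$ for every $l$. Since $l$ is arbitrary, clipping $W^*$ at $\pm x^2$ changes each fixed moment by a negligible amount. The same is true of $W_0$.

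For $l\le m$, apply (A.7) to the $l$th power of the clipping function. For this $g$, the norms $\|g\|_\infty$, $\|g'\|_\infty$ and $\|g'\|_1$ are at most $Cx^{2m}$. With (B.4),
$$|\mathbb E(W^*)^l-\mathbb EW_0^l|\le C\eta x^{2m}=o(K^{1-m/2}).$$

*Daily cumulants.* Cumulants are polynomials in the moments, and these moments are bounded. So the same bound holds for the cumulants of orders $l\le m$. By additivity,
$$\kappa_l(Q_K^*)\,K^{-1}\sum_jc_j^l=\kappa_l(P)\,K^{-1}\sum_j(c_j^0)^l+o(K^{(l-m)/2}),$$
where $c_j^0$ are the weights at $\theta^0$. By (B.3), $\kappa_l(Q_K^*)\to\kappa_l(P)$ for $1\le l\le m$. Hence the first $m$ moments converge.

Finally, the mean of $Q_K^*$ tends to zero and lies in the conditioning interval, whose length is $2M=o(K)$. So $Q_K^*$ is supported in $[-K,K]$ for large $K$. ∎

### B.4 Verification of Condition 3

Let $(s_d)$ be centered, stationary and Gaussian. Suppose that the eigenvalues of its spectral density are bounded away from zero and infinity, and that $\log T/\log K\to\gamma\in(1,\infty)$. A union bound shows that $\mathbb P(\max_{d\le D}\|s_d\|>\log K)$ is negligible.

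The rows of $Z$ use disjoint sets of days, so the covariance matrix of its entries lies between $c\mathbf I$ and $C\mathbf I$. The same then holds for $Zv$, for each unit vector $v$. Chi-square tail bounds give constants $0<c_1<C_1$ such that
$$\mathbb P(\|Zv\|>C_1\sqrt n)\le e^{-n},\qquad\mathbb P(\|\widetilde Zv\|<c_1\sqrt n)\le e^{-n}.$$

The unit sphere of $\mathbb R^{p\bar K}$ has a net of mesh $c_1/(4C_1)$ with $e^{O(K)}$ points, and $K=o(n)$. So, outside an event of probability at most $e^{-n/2}$, we have $\|Z\|\le2C_1\sqrt n$ and $\|\widetilde Zv\|\ge c_1\sqrt n/2$ for all unit $v$. By the Borel–Cantelli lemma, Condition 3 holds almost surely. ∎
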